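\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\Ex}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Network Power Balance under Line Limits: The Exact Cost Exponent for DC Networks with Independent Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control areas that balance their load changes jointly pay less for regulation than areas that balance alone, but line limits restrict the saving. We determine its exact exponential order in the lossless DC model. Consider $n$ areas of unit size and bounded diameter in the plane, with i.i.d.\ load changes of variance $\sigma^2$ and quadratic regulation costs. Let $F$ be the transmission, in capacity times length, installed per area. On every passive network, every controller that restores the frequency and meets the line limits in steady state has expected cost at least $n\sigma^2\exp(-(\sqrt\pi+o(1))F/\sigma)$ as $F/\sigma\to\infty$. For sub-Gaussian loads and a square array of areas, a square grid with an explicit distributed controller attains this exponent until the cost reaches the order of its floor $\sigma^2$. In that setting the total transmission needed to pool all $n$ areas has a sharp threshold at $\sigma n\ln n/\sqrt\pi$. The obstruction is Kirchhoff's voltage law: with Gaussian loads and controllable flows on all lines, the cost per area of a large grid decays faster than exponentially.
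\end{abstract}

\section{Introduction}

Wang, Liu, Low, Zhao and Mei study two forms of optimal frequency control. Under per-node power balance \cite{PartI}, each area absorbs its own load change. Under network power balance \cite{PartII}, the areas share the total change subject to capacity and tie-line limits. The second form needs communication and can congest lines, and one reason to accept this is a lower regulation cost. Remark 1 of \cite{PartII} shows that the cost does not increase. This paper asks how far it can fall.

For $n$ areas with independent load changes of variance $\sigma^2$, the two extremes are simple. The expected sum of squared regulations is $n\sigma^2$ under per-node balance, and it is $\sigma^2$ if the lines are unlimited. What lies between depends on the amount of transmission, on its layout and on the controller. We optimize over the last two.

Work on distributed frequency control with line limits, such as \cite{Mallada,PartII,Chen}, concerns convergence to the optimal dispatch of a given network and does not evaluate the optimum. Second moments of flows under random injections are studied in \cite{Schaefer,Zocca}. The closest work is that of Kanoria, Montanari, Tse and Zhang \cite{Kanoria}. They consider uniform lattices and minimize the sum of expected fast generation and expected line overload. On the two-dimensional lattice without storage or over-provisioning, their linear controller makes this sum exponentially small in the line capacity. Their matching lower bound is conditional on a conjecture in probability, and the match neglects logarithmic factors in the exponent \cite[Table 1]{Kanoria}. We know of no earlier sharp exponent, and of no lower bound of this order that covers all network designs.

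A lower bound faces two difficulties. Cut capacities cannot give the right order, since flows constrained only by cuts do strictly better (Theorem \ref{thm:flow}). The proof must therefore use the fact that flows are linear in the injections. The injections, however, are an arbitrary nonlinear function of the loads. We resolve this by showing that a small regulation cost leaves little room for nonlinearity in the flows. The results, all for the lossless DC model with i.i.d.\ loads, are the following.
\begin{enumerate}
\item \emph{Fundamental limit:} for areas of unit size and bounded diameter, with transmission $F$ per area, no passive network and no controller achieves a cost below $n\sigma^2e^{-(\sqrt\pi+o(1))F/\sigma}$ as $F/\sigma\to\infty$. Topology, reactances and line ratings are arbitrary, and the loads need only have finite variance.
\item \emph{Optimal design:} for sub-Gaussian loads and a square array of areas, a square grid attains the constant $\sqrt\pi$. Backbones and long lines cannot improve it.
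\item \emph{Constraints:} the controller for this grid meets the line limits at equilibrium for every load realization. It respects the capacity limits at all times if each area could cover its own load change, in either direction, with a small margin.
\item \emph{Communication:} its number of rounds of neighbor communication is optimal for its cost up to a squared logarithm.
\end{enumerate}

Several ingredients come from elsewhere. Measuring a network by capacity times length follows Gupta and Kumar \cite{GuptaKumar}. Multiscale test functions for planar transport go back to Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. Our change of measure adapts the truncated second-moment method for log-correlated fields \cite{BDG,Kistler,Berestycki}. The controller starts with a spatial low-pass filter, as in \cite{Kanoria}, and removes overloads by Lipschitz truncation \cite{McShane,AcerbiFusco}.

Section II gives the model. Section III defines the cost, constructs the controller and states the main theorems. Section IV treats soft line limits and controllable flows, and Section V lists what remains open. The longer proofs are in the appendices.

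\section{Network Model}

We keep the notation of \cite{PartII} and allow more general networks. Let $N$ be the set of control areas and $n:=|N|$. A \emph{network} is a finite connected graph with oriented lines $E$ and incidence matrix $C$. Its buses are the areas and any number of transit buses, which have no injection. The flow on a line $e=(i,j)$ is
\begin{equation}\label{eq:flow}
P_e=B_e(\theta_i-\theta_j+\xi_e),\qquad B_e>0 .
\end{equation}
Here $\xi_e=0$, except on $q$ \emph{controllable} lines where $\xi_e$ may be chosen freely. These model phase shifters, HVDC links and switches. The network is \emph{passive} if $q=0$. We write $L:=CBC^T$, where $B:=\mathrm{diag}(B_e)$.

Area $j$ has frequency deviation $\omega_j$, generation $P^g_j$, controllable load $P^l_j$ and a constant load change $p_j$. With commands $u^g_j,u^l_j$ and positive parameters, it obeys
\begin{subequations}\label{eq:model}
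\begin{align}
\dot\theta_j&=\omega_j,\\
M_j\dot\omega_j&=P^g_j-P^l_j-p_j-D_j\omega_j-(CP)_j,\label{eq:swing}\\
T^g_j\dot P^g_j&=-P^g_j+u^g_j-\omega_j/R_j,\\
T^l_j\dot P^l_j&=-P^l_j+u^l_j .
\end{align}
\end{subequations}
The capacity limits are intervals containing zero, and they must hold at all times:
\begin{equation}\label{eq:cap}
\underline P^g_j\le P^g_j\le\overline P^g_j,\qquad
\underline P^l_j\le P^l_j\le\overline P^l_j .
\end{equation}
The line limits are finite, with $\underline P_e<\overline P_e$, and they must hold in steady state:
\begin{equation}\label{eq:line}
\underline P_e\le P_e\le\overline P_e,\qquad e\in E .
\end{equation}

Each bus $i$ has a location $x_i\in\mathbb R^2$, and line $e=(i,j)$ has length $\ell_e\ge|x_i-x_j|$. Lines may cross. The network has \emph{transmission at most $F$ per area} if
\begin{equation}\label{eq:budget}
\sum_{e\in E}\ell_e\,\frac{\overline P_e-\underline P_e}{2}\le Fn .
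\end{equation}
For symmetric limits the left side is the total of MW-miles.

The lower bound uses two assumptions.
\begin{itemize}
\item[\textbf{A1:}] The areas occupy disjoint regions of the plane, each of measure $1$ and diameter at most $d_0$. The region of area $j$ contains $x_j$.
\item[\textbf{A2:}] The $p_j$ are i.i.d.\ with mean $0$ and variance $\sigma^2\in(0,\infty)$.
\end{itemize}
The construction uses a third, which implies A1.
\begin{itemize}
\item[\textbf{A3:}] The areas are the unit squares centered at the points of $N=\{1,\dots,s\}^2$, with their buses at the centers. The loads are sub-Gaussian: $\Ex e^{tp_j/\sigma}\le e^{K_0t^2}$ for some $K_0$ and all real $t$.
\end{itemize}
Below, $K$ denotes a positive constant that may change from line to line, and $a_+:=\max\{a,0\}$.

\section{The Cost of Network Power Balance}

\subsection{Control goals}

Let $r_j:=P^g_j-P^l_j$ be the regulation of area $j$. At a steady state with nominal frequency,
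\begin{equation}\label{eq:balance}
CP=r-p,
\end{equation}
where $r$ and $p$ are zero at transit buses.

\begin{definition}
A \emph{dispatch} is a random triple $(r,\theta,\xi)$, defined jointly with $p$, that satisfies \eqref{eq:flow}, \eqref{eq:line} and \eqref{eq:balance} almost surely. Its \emph{cost} is $J:=\Ex\sum_{j\in N}r_j^2$. We write $J^*(n,F)$ for the infimum of $J$ over all dispatches on all passive networks that satisfy \eqref{eq:budget}.
\end{definition}

The network is chosen before the loads are known. The dispatch may depend on all loads in any way and may be randomized. Every controller that settles at nominal frequency within the line limits therefore defines a dispatch.

\begin{remark}[Relation to NBO]\label{rem:nbo}
Problem NBO of \cite{PartII} charges area $j$ the amount $\frac12\alpha_j(P^g_j)^2+\frac12\beta_j(P^l_j)^2$. Suppose all weights lie in a fixed interval $[a_0,a_1]$ with $a_0>0$. Any split of $r_j$ costs at least $a_0r_j^2/4$. If $r_j$ is attainable under \eqref{eq:cap}, it has a split with $P^g_j$ and $-P^l_j$ of the same sign, which costs at most $a_1r_j^2/2$. The weights thus affect only constant factors.
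\end{remark}

\subsection{Distributed controller}\label{sec:controller}

Assume A2 and A3, and choose units in which $\sigma=1$. Fix $\eps,\delta\in(0,1)$ and an integer radius $R\ge3$, unrelated to the droop constants $R_j$, with $s\ge16R/\eps$. Put
\[
\tau:=\ln R,\qquad c:=\frac{(1+\eps)\tau}{\sqrt\pi},\qquad
\overline P:=\frac{(1+3\eps)\tau}{\sqrt\pi}.
\]
Let $w$ be the least odd integer with $w\ge\tau^2$, and let $\Lambda:=\lceil R\tau^2\rceil$.

We extend functions on $N$ to $\mathbb Z^2$ by even reflection in the \emph{mirrors}, which are the horizontal and vertical lines with coordinate in $\frac12+s\mathbb Z$. The \emph{depth} of a site is its distance to the nearest mirror, and the depth of an edge is that of its midpoint. Distances between sites are $\ell_1$ distances. For edges of $\mathbb Z^2$ define
\begin{align*}
c_e&:=2c\ \text{ if the depth of $e$ is at most $3R$}, &&c_e:=c\ \text{ otherwise},\\
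\overline P_e&:=2\overline P\ \text{ if the depth of $e$ is at most $4R$}, &&\overline P_e:=\overline P\ \text{ otherwise}.
\end{align*}
The network is the passive nearest-neighbor grid on $N$, with $B_e=\ell_e=1$ and limits $\pm\overline P_e$. On reflected functions its Laplacian agrees with that of $\mathbb Z^2$, so we call both $L$. The dispatch is computed in four steps.

\emph{Step 1 (pooling).} With the Chebyshev polynomials $T_m$, let
\[
Q(\lambda):=\frac1{R^2}\sum_{a,b=1}^{R}T_{|a-b|}\Big(1-\frac\lambda4\Big),\qquad
g(\lambda):=\frac{1-Q(\lambda)}{\lambda}.
\]
Since $Q(0)=1$, $g$ is a polynomial of degree $R-2$. Compute $H:=g(L)p$. Then $p-LH=Q(L)p$.

\emph{Step 2 (congestion relief).} Starting from $\hat H=H$, repeat $R$ times the simultaneous update
\[
\hat H(x)\leftarrow\min\Big\{\hat H(x),\ \min_{y\sim x}\big(\hat H(y)+c_{xy}\big)\Big\}.
\]

\emph{Step 3 (spreading).} Let $S$ be the operator that averages over the centered $w\times w$ box. Compute $U:=H-S(H-\hat H)$.

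\emph{Step 4 (fallback to per-node balance).} Call a site $x$ \emph{safe} if
\begin{equation}\label{eq:safe}
\begin{gathered}
|U(x)|\le2R\tau,\qquad |p_x-LU(x)|\le\delta/2,\\
|U(x)-U(y)|\le\overline P_{xy}-1\quad\text{for all }y\sim x .
\end{gathered}
\end{equation}
Let $\Delta(x)\in[0,\infty]$ be the distance from $x$ to the unsafe sites. Set
\begin{equation}\label{eq:rule}
\chi:=\min\Big\{1,\frac{(\Delta-1)_+}{\Lambda}\Big\},\quad
\theta^*:=-\chi U,\quad r:=p+L\theta^* .
\end{equation}

Area $j$ takes the cheapest split $r_j=P^{g*}_j-P^{l*}_j$ allowed by \eqref{eq:cap} and applies
\begin{equation}\label{eq:command}
u^g_j=P^{g*}_j+\omega_j/R_j,\qquad u^l_j=P^{l*}_j .
\end{equation}
Until the computation ends it uses $P^g_j(0)$ and $P^l_j(0)$ as set points.

\begin{remark}[Implementation]
Each step commutes with the reflections, so mirror images need no separate computation. The four steps take at most $2R+2w+\Lambda+O(1)$ rounds of neighbor communication. Area $j$ obtains $p_j$ from \eqref{eq:swing}, as proposed in \cite{PartII}. This requires exact local measurements and the values of $M_j$ and $D_j$.
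\end{remark}

\subsection{Design rationale}

This subsection is an informal explanation of the constant. Step 1 shares each load among about $R^2$ areas, at a cost of order $R^{-2}$ per area. Every length scale between $1$ and $R$ contributes equally to the flow on a line, whose variance is about $\ln R/(4\pi)$. The flow therefore exceeds $\ln R/\sqrt\pi$ with probability about $R^{-2}$. Overloads this rare can be repaired locally, at a cost comparable to that of Step 1. With two lines per area we get $F\approx2\ln R/\sqrt\pi$, or $R^{-2}\approx e^{-\sqrt\pi F}$.

For the lower bound, we bias the loads around each point of each line so that they push power along that line. Conservation of power fixes the average effect of these biases in any network. Each bias has probability about $R^{-2}$, so about $n/R^2$ such patterns are present in a typical load vector. Linearity of the flows prevents a dispatch of much smaller cost from counteracting them.

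\subsection{Optimality}

The first theorem is the converse. It places no capacity limits on the dispatch, so it also holds when \eqref{eq:cap} is imposed.

\begin{theorem}\label{thm:lower}
Suppose A1 and A2 hold. For every $\eps>0$ there is $F_0$, depending only on $\eps$, $d_0$ and the law of $p_j/\sigma$, with the following property. If $F\ge F_0\sigma$, then every dispatch on every network with transmission at most $F$ per area and $q$ controllable lines satisfies
\[
\frac J{\sigma^2}+q\ \ge\ n\exp\Big(-(\sqrt\pi+\eps)\frac F\sigma\Big).
\]
\end{theorem}

\begin{remark}[Correlated loads]
The proof is unchanged if a deterministic vector is added to $p$. By conditioning, the bound also holds when an arbitrary random vector independent of $p$ is added, such as a spatially correlated weather component.
\end{remark}

\begin{theorem}\label{thm:upper}
Suppose A2 and A3 hold, and let $\eps,\delta\in(0,1)$. There are $R_0$ and $K$, depending only on $\eps$, $\delta$ and the law of $p_j/\sigma$, such that for $R\ge R_0$ and $s\ge16R/\eps$ the design of Section \ref{sec:controller} has these properties.
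\begin{enumerate}
\item Its transmission is at most $(1+7\eps)\,2\sigma\ln R/\sqrt\pi$ per area.
\item For every realization of $p$, the line limits \eqref{eq:line} hold and
\begin{equation}\label{eq:own}
|r_j|\le|p_j|+\delta\sigma,\qquad j\in N .
\end{equation}
\item Its cost satisfies $J\le K\sigma^2n/R^2$.
\end{enumerate}
\end{theorem}

The two bounds match, which gives the main result.

\begin{theorem}\label{thm:law}
Suppose A2 and A3 hold. As $F/\sigma\to\infty$, uniformly in $n=s^2$,
\begin{equation}\label{eq:law}
\ln\frac{J^*(n,F)}{\sigma^2}=\Big(\ln n-\sqrt\pi\,\frac F\sigma\Big)_++o\Big(\frac F\sigma\Big).
\end{equation}
Moreover, if $F=\gamma\sigma\ln n$ with $\gamma>0$ fixed and $n\to\infty$, then
\[
J^*(n,F)=\begin{cases}
\sigma^2n^{1-\sqrt\pi\gamma+o(1)},&\gamma<1/\sqrt\pi,\\
O(\sigma^2),&\gamma>1/\sqrt\pi .
\end{cases}
\]
Both statements remain true if dispatches must also satisfy \eqref{eq:own} for a fixed $\delta>0$.
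\end{theorem}

Suppose in addition that $|p_j|\le p_{\max}$, and that each area can regulate by $p_{\max}+\delta\sigma$ in both directions. By Remark \ref{rem:nbo}, \eqref{eq:law} then describes the expected optimal value of NBO, capacity limits included, on the best passive network.

The cost also determines how far information must travel.

\begin{lemma}\label{lem:range}
Suppose A1 and A2 hold. If in a dispatch each $r_i$ is a function of the loads $p_j$ with $|x_j-x_i|\le a$, then $J\ge\sigma^2n/(\pi(a+d_0)^2)$.
\end{lemma}
\begin{proof}
We may assume $J<\infty$. Summing \eqref{eq:balance} gives $\sum_ir_i=\sum_ip_i$, so $\sum_i\Ex[r_ip_j]=\sigma^2$ for each $j$. By A1, at most $\pi(a+d_0)^2$ of these terms are nonzero. Now apply the Cauchy--Schwarz inequality for each $j$ in Bessel's inequality $J\ge\sigma^{-2}\sum_{i,j}(\Ex[r_ip_j])^2$.
\end{proof}

On the grid, a cost of order $\sigma^2n/R^2$ thus needs order $R$ rounds of messages. Our controller uses $O(R\ln^2R)$ rounds, independently of $n$.

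Theorem \ref{thm:lower} is proved in Appendix \ref{app:lower}, and Theorems \ref{thm:upper} and \ref{thm:law} in Appendix \ref{app:upper}.

\subsection{Asymptotic stability}

\begin{theorem}\label{thm:stab}
In the setting of Theorem \ref{thm:upper}, suppose \eqref{eq:cap} holds at $t=0$ and
\[
\min\{\overline P^g_j-\underline P^l_j,\ \overline P^l_j-\underline P^g_j\}\ge|p_j|+\delta\sigma,\qquad j\in N .
\]
Then the closed loop \eqref{eq:model}, \eqref{eq:command} satisfies \eqref{eq:cap} for all $t\ge0$. The frequency deviations tend to zero, and the regulations and flows tend to those of \eqref{eq:rule}.
\end{theorem}
\begin{proof}
By \eqref{eq:own} the split of $r_j$ exists. Under \eqref{eq:command}, $P^g_j$ and $P^l_j$ are first-order lags driven by points of their capacity intervals. They stay in these intervals and converge exponentially.

The pair $(C^T(\theta-\theta^*),\omega)$ then obeys a linear system on $\mathrm{range}(C^T)\times\mathbb R^n$ whose input tends to zero. Without the input, the energy $\frac12\sum_jM_j\omega_j^2+\frac12|C^T(\theta-\theta^*)|^2$ has derivative $-\sum_jD_j\omega_j^2$. Also, $\omega\equiv0$ forces $L(\theta-\theta^*)=0$ and hence $C^T(\theta-\theta^*)=0$. By LaSalle's principle the system is Hurwitz, and the claim follows.
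\end{proof}

\section{Case Studies}

We analyze two variants of the problem on the square grid with $B_e=\ell_e=1$. The proofs are in Appendix \ref{app:cases}.

\subsection{Soft line limits}

In \cite{Kanoria} overloads are allowed, and both regulation and overload are charged linearly. Theorem \ref{thm:lower} gives a lower bound in that model too.

\begin{theorem}\label{thm:soft}
Suppose A2 and A3 hold, and let the grid be passive. There is $K$, depending only on the law of $p_j/\sigma$, such that for $\overline P\ge K\sigma$ every random pair $(r,\theta)$ with $L\theta=r-p$ satisfies
\[
\frac1n\,\Ex\Big[\sum_{j}|r_j|+\sum_e(|P_e|-\overline P)_+\Big]\ge\sigma e^{-K\overline P/\sigma}.
\]
\end{theorem}

Since $\sum_j\Ex r_j=0$, the expected upward regulation is half of $\Ex\sum_j|r_j|$. Theorem \ref{thm:soft} therefore proves, without a conjecture, the lower bound in the two-dimensional no-storage entry of \cite[Table 1]{Kanoria}. It does so for zero over-provisioning and uniformly over finite square grids. We do not determine the best constant for this linear cost.

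\subsection{Controllable flows}

If every line is controllable, Kirchhoff's voltage law disappears and only \eqref{eq:line} and \eqref{eq:balance} remain. This relaxation is implicit in the line-by-line update of the virtual angle differences in \cite{PartII}. At rest, that update equates the prices at the two ends of every uncongested line, which is the optimality condition of the relaxation. On a large mesh the relaxation behaves very differently from the physical problem.

\begin{theorem}\label{thm:flow}
Suppose A2 and A3 hold with Gaussian loads. Let all lines of the grid be controllable, with limits $\pm F/2$. There is an absolute constant $K$ such that for $F\ge K\sigma$ the least cost of a dispatch satisfies
\[
\limsup_{n\to\infty}\frac Jn\le\sigma^2\exp\big(-(F/\sigma)^{4/3}/K\big).
\]
\end{theorem}

This is a short consequence of the Leighton--Shor bound \cite{LeightonShor}, in the Gaussian form that Ding and Wirth \cite{DingWirth} derive from work of Talagrand. It shows that the term $q$ in Theorem \ref{thm:lower} cannot be dropped.

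\section{Concluding Remarks}

For a square array of areas with i.i.d.\ sub-Gaussian loads, the regulation cost on the best passive DC network decays with exponent $\sqrt\pi$ in $F/\sigma$, until it reaches the order of the unconstrained optimum. A square grid with neighbor communication attains this exponent. Improving it takes flow-control devices, and Theorem \ref{thm:lower} bounds their number from below.

The results are asymptotic. The constants $F_0$ and $R_0$ produced by the proofs are large, so the theorems are not numerical predictions for a system with a few areas. Line limits are imposed only in steady state. We leave open the second-order term in \eqref{eq:law}, the exact number of controllable lines needed to improve the exponent, and the corresponding law with losses or storage.

\appendices

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Take $\sigma=1$ and assume $J<\infty$. We may assume $\ell_e=|x_i-x_j|$, since this only lowers the left side of \eqref{eq:budget}. Fix $\eps\in(0,1)$ and an integer $k\ge2$. Let $\rho$ be a large parameter and put $R:=\rho^k$. Constants, $o(1)$ terms and the meaning of ``large'' depend only on $\eps$, $k$, $d_0$ and the law of $p_j$. By A1,
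\begin{equation}\label{eq:count}
\#\{j\in N:|x_j-x|\le a\}\le\pi(a+d_0)^2
\end{equation}
for all $x\in\mathbb R^2$ and $a\ge0$.

Let $\Omega$ be the disjoint union of the lines of positive length, viewed as segments. For a point $z$ of line $e$, let $x(z)$ be its position and $v(z)$ the unit vector along the orientation of $e$. Let $\mu$ be the measure that equals $(\overline P_e-\underline P_e)/(2Fn)$ times arc length on $e$. Then $\mu(\Omega)\le1$. Define the normalized flow
\[
f(z):=\frac{\overline P_e+\underline P_e-2P_e}{\overline P_e-\underline P_e}\in[-1,1],
\]
a random element of $L^2(\mu)$. Its linear and nonlinear parts are given by
\[
b(z):=\Ex[f(z)p],\qquad f^\perp(z):=f(z)-\Ex f(z)-b(z)^Tp .
\]
The variables $1$ and $p_j$, $j\in N$, are orthonormal. Hence $|b(z)|\le1$ and $\Ex\|f^\perp\|^2\le1$.

The first lemma is the only place where \eqref{eq:flow} is used.

\begin{lemma}\label{lem:linear}
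Let $Y$ be a bounded random element of $L^2(\mu)$ with $\Ex\langle Y,\varphi\rangle^2\le\Theta\|\varphi\|^2$ for all $\varphi\in L^2(\mu)$. Then
\[
|\Ex\langle Y,f^\perp\rangle|\le4\sqrt{\Theta(J+q)} .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:flow} and \eqref{eq:balance},
\[
P=BC^TL^\dagger(r-p)+(I-BC^TL^\dagger C)B\xi .
\]
Thus $f=f_0+\mathsf A_0(p-r)+\mathsf V\xi$, where $f_0$ and the linear maps $\mathsf A_0,\mathsf V$ are deterministic and $\mathsf V$ has rank at most $q$. Let $\Pi_0$ be the orthogonal projector onto the range of $\mathsf V$, and put $\mathsf A:=(I-\Pi_0)\mathsf A_0$.

Write $r=\Ex r+Wp+r^\perp$ with $W:=\Ex[rp^T]$. With $\|\cdot\|_{\rm HS}$ the Hilbert--Schmidt norm,
\begin{equation}\label{eq:bessel}
\|W\|_{\rm HS}^2+\Ex|r^\perp|^2\le J .
\end{equation}
We have
\[
(I-\Pi_0)(f-\Ex f)=\mathsf A(I-W)p-\mathsf Ar^\perp ,
\]
and $r^\perp$ is uncorrelated with $p$. Therefore $\|\mathsf A(I-W)\|_{\rm HS}\le1$ and $(I-\Pi_0)f^\perp=-\mathsf Ar^\perp$.

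Split $W=W_1+W_2$, where $W_1$ collects the singular values above $1/2$. Then $W_1$ has rank at most $4J$, and $\|(I-W_2)^{-1}\|\le2$. Hence $\mathsf A=\mathsf A_1+\mathsf A_2$ with
\[
\mathsf A_1:=\mathsf AW_1(I-W_2)^{-1},\quad
\mathsf A_2:=\mathsf A(I-W)(I-W_2)^{-1}.
\]
Here $\mathsf A_1$ has rank at most $4J$, and $\|\mathsf A_2\|_{\rm HS}\le2$.

Let $\Pi$ be the orthogonal projector onto the sum of the ranges of $\mathsf V$ and $\mathsf A_1$. Then
\[
f^\perp=\Pi f^\perp-(I-\Pi)\mathsf A_2r^\perp .
\]
The hypothesis on $Y$ gives $\Ex\|\Pi Y\|^2\le\Theta(q+4J)$ and $\Ex|\mathsf A_2^*(I-\Pi)Y|^2\le4\Theta$. By the Cauchy--Schwarz inequality and \eqref{eq:bessel},
\[
|\Ex\langle Y,f^\perp\rangle|\le\sqrt{\Theta(q+4J)}+2\sqrt{\Theta J},
\]
which implies the claim.
\end{proof}

The second lemma shifts the mean of the loads with a bounded density.

\begin{lemma}\label{lem:tilt}
Let $\rho$ be large, and let $a\in\mathbb R^N$ satisfy $\|a\|_\infty\le2/\rho$ and $|a|^2\le4(1+\eps)^{-4}\ln\rho+1$. There is a function $X_a$ of the loads $p_j$ with $a_j\ne0$ such that
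\[
0\le X_a\le2\rho^2,\qquad \Ex X_a=1,\qquad |\Ex[X_ap]-a|=o(1)
\]
as $\rho\to\infty$, uniformly in $a$. Moreover $X_0=1$.
\end{lemma}
\begin{proof}
Choose $T$ with $\Ex[p_j^2;|p_j|\le T]\ge1/(1+\eps)$, and set
\[
\zeta_j:=\frac{p_j\ind\{|p_j|\le T\}-\Ex[p_j;|p_j|\le T]}{\Ex[p_j^2;|p_j|\le T]} .
\]
These variables are bounded, and $\Ex\zeta_j=0$, $\Ex[\zeta_jp_j]=1$, $\Ex\zeta_j^2\le1+\eps$. For large $\rho$ we have $|a_j\zeta_j|\le\eps/(1+\eps)$. Hence $Z:=\prod_j(1+a_j\zeta_j)$ is a probability density. Under this density the loads are independent, with means $a_j$ and second moments at most $2$.

For $|u|\le\eps/(1+\eps)$, Taylor's formula gives
\[
(1+u)^{1+\eps}\le1+(1+\eps)u+\tfrac\eps2(1+\eps)^2u^2 .
\]
So $\Ex Z^{1+\eps}\le\exp(\frac\eps2(1+\eps)^3|a|^2)\le K\rho^{2\eps/(1+\eps)}$, and
\[
\Ex[Z;Z>\rho^2]\le\rho^{-2\eps}\,\Ex Z^{1+\eps}\le K\rho^{-\eps^2}.
\]
Put $X_a:=\min\{Z,\rho^2\}+\Ex(Z-\rho^2)_+$. It has mean $1$ and lies in $[0,2\rho^2]$. Also $\Ex[X_ap]-a=-\Ex[(Z-\rho^2)_+p]$. For a unit vector $y$,
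\begin{align*}
\big(\Ex[(Z-\rho^2)_+\,y^Tp]\big)^2
&\le\Ex[Z;Z>\rho^2]\;\Ex[Z(y^Tp)^2]\\
&\le K\rho^{-\eps^2}(|a|^2+2),
\end{align*}
and this tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: discarding areas near concentrated transmission.} Put $K_1:=16\pi k/\eps$. Call area $j$ \emph{regular} if
\begin{equation}\label{eq:regular}
\mu\{z:|x(z)-x_j|\le3\rho^i\}\le K_1\rho^{2i}/n,\qquad 1\le i\le k .
\end{equation}
By \eqref{eq:count}, the sum of the left side over all $j$ is at most $16\pi\rho^{2i}$. By Markov's inequality, the set $N'$ of regular areas has $|N'|\ge(1-\eps)n$.

\emph{Step 2: conservation of power.} For $j\in N'$ let
\begin{align*}
\psi_j(x)&:=\Big(\ln\frac R{\max\{\rho,|x-x_j|\}}\Big)_+,\\
t_j(z)&:=\frac{(x(z)-x_j)^Tv(z)}{|x(z)-x_j|^2}\,\ind\{\rho<|x(z)-x_j|\le R\}.
\end{align*}
Set $t_j:=0$ for $j\notin N'$. Along each line, the derivative of $\psi_j$ is $-t_j$ almost everywhere. Multiply row $i$ of \eqref{eq:balance} by $\psi_j(x_i)$ and sum over the buses. This gives
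\[
\sum_{i\in N}\psi_j(x_i)(p_i-r_i)=Fn\int t_jf\,d\mu+\text{const},
\]
with a deterministic constant. Now multiply by $p_j$, take expectations and sum over $j\in N'$:
\[
Fn\int t^Tb\,d\mu=|N'|\ln\frac R\rho-\sum_{j\in N'}\sum_{i\in N}\psi_j(x_i)W_{ij}.
\]
By \eqref{eq:count},
\[
\sum_{i\in N}\psi_j(x_i)^2\le\int_\rho^R\pi(a+d_0)^2\,\frac{2\ln(R/a)}a\,da\le2\pi R^2 .
\]
The Cauchy--Schwarz inequality and \eqref{eq:bessel} therefore yield
\begin{equation}\label{eq:conserve}
F\int t^Tb\,d\mu\ge(1-\eps)(k-1)\ln\rho-R\sqrt{2\pi J/n}.
\end{equation}

\emph{Step 3: a test field.} For $1\le i\le k-1$ define the annulus
\[
N_i(z):=\{j\in N':\rho^i<|x(z)-x_j|\le\rho^{i+1}\}.
\]
Let $t^i(z)$ be the vector $t(z)$ with the entries outside $N_i(z)$ set to zero. Then $\|t^i(z)\|_\infty\le1/\rho$. The function $y\mapsto(y^Tv)^2/|y|^4$ has gradient $O(|y|^{-3})$. Compare each term of $|t^i(z)|^2$ with the integral of this function over the region of that area, translated by $-x(z)$. The regions are disjoint, so
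\[
|t^i(z)|^2\le\pi\ln\frac{\rho^{i+1}+d_0}{\rho^i-d_0}+\frac K\rho=\pi\ln\rho+o(1).
\]
Put $h:=2/(\sqrt\pi(1+\eps)^2)$. Lemma \ref{lem:tilt} applies to the vectors $\pm ht^i(z)$. Define
\[
X^\pm(z):=\prod_{i=1}^{k-1}X_{\pm ht^i(z)},\qquad Y(z):=\frac{X^+(z)-X^-(z)}2 .
\]
The factors of each product involve disjoint sets of loads, and so are independent. Hence, uniformly in $z$,
\begin{equation}\label{eq:Y}
\begin{gathered}
\Ex Y(z)=0,\qquad \Ex|Y(z)|\le1,\\
|\Ex[Y(z)p]-ht(z)|=o(1).
\end{gathered}
\end{equation}

\emph{Step 4: the covariance of the test field.} We claim that
\begin{equation}\label{eq:schur}
\sup_z\int|\Ex[Y(z)Y(z')]|\,d\mu(z')\le\Theta:=\frac{K\rho^{2k+6}}n .
\end{equation}
Fix $z$. If all $N_i(z)$ are empty, then $Y(z)=0$. Otherwise let $m_0$ be the least $i$ with $N_i(z)\ne\emptyset$. Write $d:=|x(z')-x(z)|$. Applying \eqref{eq:regular} to an area of $N_{m_0}(z)$ gives
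\begin{equation}\label{eq:mass}
\mu\{z':d\le2\rho^{m+1}\}\le K_1\rho^{2m+2}/n,\qquad m_0\le m<k .
\end{equation}
The integrand in \eqref{eq:schur} is at most the largest of the four numbers $\Ex[X^\pm(z)X^\pm(z')]$. There are three ranges of $d$.
\begin{itemize}
\item Let $d\le2\rho^{m_0+1}$. The factors of $X^\pm(z)$ with $i<m_0$ equal $1$, so the integrand is at most $(2\rho^2)^{k-m_0}$. By \eqref{eq:mass}, this range contributes at most $K\rho^{2k+2}/n$.
\item Let $2\rho^m<d\le2\rho^{m+1}$ with $m_0<m<k$. The factors of $X^\pm(z')$ with $i<m$ involve only areas whose distance from $x(z)$ lies in $(\rho^m,\rho^{m+2}]$. Such areas can occur only in factors $m$ and $m+1$ of $X^\pm(z)$. Bound those two factors, and the factors of $X^\pm(z')$ with $i\ge m$, by $2\rho^2$ each. The remaining factors are independent with mean $1$. So the integrand is at most $(2\rho^2)^{k-m+2}$, and by \eqref{eq:mass} each $m$ contributes at most $K\rho^{2k+6}/n$.
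\item Let $d>2\rho^k$. Then $Y(z)$ and $Y(z')$ are independent, and the integrand is zero.
\end{itemize}
This proves \eqref{eq:schur}. Since $2|\varphi(z)\varphi(z')|\le\varphi(z)^2+\varphi(z')^2$, it follows that $Y$ satisfies the hypothesis of Lemma \ref{lem:linear}.

\emph{Step 5: conclusion.} Define $\rho$ by
\[
h(1-\eps)(k-1)\ln\rho=(1+\eps)F,
\]
so that $\rho\to\infty$ as $F\to\infty$. Suppose that $J+q\le n\rho^{-2k-7}$. Then $\Theta(J+q)$ and $R^2J/n$ are both $o(1)$. Using $|f|\le1$, \eqref{eq:Y}, Lemma \ref{lem:linear} and \eqref{eq:conserve}, we obtain
\begin{align*}
1\ge\Ex\langle Y,f\rangle
&=\int\Ex[Y(z)p]^Tb(z)\,d\mu(z)+\Ex\langle Y,f^\perp\rangle\\
&\ge h\int t^Tb\,d\mu-o(1)\ \ge\ 1+\eps-o(1).
\end{align*}
This is impossible for large $F$. Hence, for large $F$,
\[
J+q>n\exp\Big(-\frac{(2k+7)(1+\eps)^3}{2(k-1)(1-\eps)}\,\sqrt\pi F\Big).
\]
The fraction is arbitrarily close to $1$ when $k$ is large and $\eps$ is small, which proves the theorem.
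\end{proof}

\section{Proofs of Theorem \ref{thm:upper} and Theorem \ref{thm:law}}\label{app:upper}

Take $\sigma=1$. Constants may depend on $\eps$, $\delta$ and the law of $p_j$, and $R$ is large. Let $G$ and $G_Q$ be the convolution kernels of $g(L)$ and $Q(L)$ on $\mathbb Z^2$. Both are supported within distance $R-1$ of the origin. For $y\ne0$ put $a_y:=(G(\cdot+y)-G)/|y|_1$.

\begin{lemma}\label{lem:fourier}
We have $\|G_Q\|_2\le K/R$ and $\|G\|_2\le KR$. For $1\le d=|y|_1\le R$,
\[
\|a_y\|_2^2\le\frac1{4\pi}\ln\frac Rd+K,\qquad\|a_y\|_3\le K .
\]
For $|y|_1=1$ we also have $\|(I-S)a_y\|_2^2\le K\ln w$.
\end{lemma}
\begin{proof}
Write $\lambda=8\sin^2(\alpha/2)\in[0,8]$. Then
\[
Q(\lambda)=\frac1{R^2}\sum_{a,b}\cos((a-b)\alpha)=\frac{\sin^2(R\alpha/2)}{R^2\sin^2(\alpha/2)} .
\]
Together with $1-\cos(m\alpha)\le m^2\lambda/4$, this gives
\[
0\le Q\le\min\Big\{1,\frac8{R^2\lambda}\Big\},\qquad
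0\le g\le\min\Big\{\frac{R^2}4,\frac1\lambda\Big\}.
\]
The symbol of $L$ at $\nu\in[-\pi,\pi]^2$ is $\lambda(\nu)=4\sin^2(\nu_1/2)+4\sin^2(\nu_2/2)$, and $1/\lambda(\nu)\le(1+K|\nu|^2)/|\nu|^2$. Parseval's identity now gives the first two bounds. It also gives
\[
\|a_y\|_2^2=\frac1{4\pi^2}\int g(\lambda(\nu))^2\,\frac{|e^{i\nu\cdot y}-1|^2}{d^2}\,d\nu .
\]
On $|\nu|\le1/R$ the integrand is at most $R^4|\nu|^2$. On $|\nu|\ge1/d$ it is at most $Kd^{-2}|\nu|^{-4}$. Each of these regions contributes at most $K$. Between them the integrand is at most $|\nu|^{-2}\cos^2\vartheta+K$, where $\vartheta$ is the angle between $\nu$ and $y$. This region contributes at most $\frac1{4\pi}\ln(R/d)+K$.

The Fourier transform of $a_y$ is bounded by $K/|\nu|$, which lies in $L^{3/2}$. The Hausdorff--Young inequality gives $\|a_y\|_3\le K$. Finally, the symbol of $I-S$ is bounded by $K\min\{1,w|\nu|\}$, and Parseval's identity gives the last bound.
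\end{proof}

We record the effect of the reflections. Let $a$ be a kernel supported in a box with at most $s$ sites on a side. Each load appears at most four times in that box. So $\sum_xa(x)p_x=\sum_{j\in N}a'_jp_j$ with
\begin{equation}\label{eq:fold}
\|a'\|_2\le2\|a\|_2,\qquad\|a'\|_3\le4\|a\|_3 .
\end{equation}
If the box meets no mirror, $a'$ is a relabeling of $a$. All kernels below have radius at most $2R$, so \eqref{eq:fold} applies to them. By A3 and Chernoff's bound,
\begin{equation}\label{eq:subg}
\Pp\Big(\Big|\sum_xa(x)p_x\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{K\|a\|_2^2}\Big).
\end{equation}
Taylor's formula for $|t|\le1$, and A3 for $|t|>1$, also give
\begin{equation}\label{eq:mgf}
\ln\Ex e^{tp_j}\le t^2/2+K|t|^3,\qquad t\in\mathbb R .
\end{equation}

\begin{lemma}\label{lem:rare}
For large $R$ and every site $x$,
\[
\Pp(\hat H(x)\ne H(x))\le K\tau R^{-2-4\eps},\qquad
\Pp(x\text{ unsafe})\le R^{-10}.
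\]
\end{lemma}
\begin{proof}
By Step 2, $\hat H(x)$ is the minimum, over walks of at most $R$ steps from $x$, of the value of $H$ at the endpoint plus the total weight of the walk.

Let $\kappa:=2$ if $x$ has depth at most $2R$, and $\kappa:=1$ otherwise. Every edge of such a walk has weight at least $\kappa c$. Thus $\hat H(x)\ne H(x)$ implies
\[
\frac{H(x)-H(x+y)}{\kappa d}>c
\]
for some $y$ with $1\le d=|y|_1\le R$. The left side is a linear form in the independent loads. Its coefficient vector has $\ell_2$ norm at most $\|a_y\|_2$ and $\ell_3$ norm at most $K$. For $\kappa=2$ this follows from \eqref{eq:fold}, and for $\kappa=1$ the support meets no mirror. Apply Chernoff's bound with parameter $4\sqrt\pi$, using \eqref{eq:mgf} and Lemma \ref{lem:fourier}. The probability for a given $y$ is at most
\[
\exp\big(-4\sqrt\pi c+8\pi\|a_y\|_2^2+K\big)\le KR^{-4-4\eps}(R/d)^2 .
\]
There are $4d$ vectors $y$ for each $d$. Summing over $d\le R$ proves the first bound.

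For the second bound, consider three events:
\begin{enumerate}
\item[(i)] $|H|<cR/2$ at all sites within distance $3R$ of $x$;
\item[(ii)] $|(I-S)H(x)-(I-S)H(y)|\le\eps\tau/\sqrt\pi$ for all $y\sim x$;
\item[(iii)] $|(Q(L)p+S(I-Q(L))p)(x)|\le\delta/4$.
\end{enumerate}
The kernel in (iii) has norm at most $K/R+1/w$. By \eqref{eq:subg} and Lemma \ref{lem:fourier}, the three events fail with probabilities at most
\[
KR^2e^{-\tau^2/K},\qquad 8e^{-\tau^2/(K\ln w)},\qquad 2e^{-\tau^4/K}.
\]
Their sum is below $R^{-10}$ for large $R$. It remains to show that (i)--(iii) imply \eqref{eq:safe}.

Let $u$ be a site within distance $2R$ of $x$. By (i), $|\hat H(u)|\le cR/2$, and a minimizing walk from $u$ has fewer than $R$ steps. It can therefore be prolonged by one edge at its start. Hence $|\hat H(u)-\hat H(u')|\le c_{uu'}$ for any two such sites that are adjacent.

Now $U=(I-S)H+S\hat H$, so $|U(x)|\le3cR/2\le2R\tau$. For $y\sim x$, the difference $S\hat H(x)-S\hat H(y)$ is an average of increments of $\hat H$ on translates of the edge $xy$ by less than $w$. Its modulus is at most $2c$, and at most $c$ if $xy$ has depth above $4R$. With (ii), this gives $|U(x)-U(y)|\le\overline P_{xy}-1$ for large $R$. Finally,
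\[
p-LU=Q(L)p+S(I-Q(L))p-SL\hat H .
\]
The sum of $L\hat H$ over a $w\times w$ box is a sum of $4w$ boundary increments. So $|SL\hat H(x)|\le8c/w\le\delta/4$. With (iii), this gives $|p_x-LU(x)|\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
1) The grid has at most $2s^2$ lines, and at most $32Rs$ of them have depth at most $4R$. The transmission per area is at most
\[
2\overline P(1+16R/s)\le2\overline P(1+\eps)\le(1+7\eps)\,2\tau/\sqrt\pi .
\]

2) Let $x\sim y$. We have $|\chi(x)-\chi(y)|\le1/\Lambda$. If $\chi(x)=\chi(y)=0$, the flow on $xy$ is zero. Otherwise both sites are safe, and
\[
|\theta^*(x)-\theta^*(y)|\le|U(x)-U(y)|+\frac{|U(y)|}\Lambda\le\overline P_{xy}-1+\frac2\tau .
\]
This proves \eqref{eq:line} for large $R$. Next,
\begin{align*}
r_x={}&(1-\chi(x))p_x+\chi(x)(p_x-LU(x))\\
&-\sum_{y\sim x}(\chi(x)-\chi(y))U(y).
\end{align*}
If $\chi(x)>0$ then $x$ is safe, and if $\chi(x)\ne\chi(y)$ then $y$ is safe. Hence $|r_x|\le|p_x|+\delta/2+8/\tau$, which gives \eqref{eq:own} for large $R$.

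3) Let $\mathcal E_x$ be the event that $\hat H\ne H$ at some site within distance $w+1$ of $x$, or that some site within distance $\Lambda+2$ of $x$ is unsafe. By Lemma \ref{lem:rare}, $\Pp(\mathcal E_x)\le K\tau^5R^{-2-4\eps}$. Outside $\mathcal E_x$ we have $\theta^*=-H$ at $x$ and its neighbors, so $r_x=(Q(L)p)(x)$. By Lemma \ref{lem:fourier}, \eqref{eq:fold} and part 2),
\[
\Ex r_x^2\le\frac K{R^2}+(\tau+1)^2\Pp(\mathcal E_x)+\Ex\big[(|p_x|+1)^2;|p_x|>\tau\big].
\]
The last term is at most $Ke^{-\tau^2/K}$. So $\Ex r_x^2\le K/R^2$ for every $x\in N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Every dispatch has $\sum_jr_j=\sum_jp_j$, so $J\ge n^{-1}\Ex(\sum_jp_j)^2=1$. Fix $\eps,\delta\in(0,1)$. By Theorem \ref{thm:lower}, for large $F$ and all $n$,
\[
J^*(n,F)\ge\max\{1,\ ne^{-(\sqrt\pi+\eps)F}\}.
\]
For the upper bound take
\[
R:=\Big\lfloor\min\Big\{\exp\frac{\sqrt\pi F}{2(1+7\eps)},\ \frac{\eps s}{16}\Big\}\Big\rfloor .
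\]
If $R\ge R_0$, apply Theorem \ref{thm:upper}. If $R<R_0$ and $F$ is large, then $n$ is bounded by a constant. In that case use $r=p$ and $\theta=0$ on the grid with limits $\pm F/2$. In both cases \eqref{eq:budget} and \eqref{eq:own} hold, and
\[
J\le K\big(1+ne^{-\sqrt\pi F/(1+7\eps)}\big),
\]
with $K$ independent of $n$ and $F$. Since $\eps$ is arbitrary, \eqref{eq:law} follows, and with it the case $\gamma<1/\sqrt\pi$. For $\gamma>1/\sqrt\pi$, fix $\eps$ with $1+7\eps\le\sqrt\pi\gamma$ in the last bound.
\end{proof}

\section{Proofs of Theorem \ref{thm:soft} and Theorem \ref{thm:flow}}\label{app:cases}

Take $\sigma=1$. For $\varphi\ge0$ on the grid, let $\mathcal M\varphi(x)$ be the largest average of $\varphi$ over the sets $\{y\in N:|y-x|_\infty\le a\}$, $a\ge0$. Square grids are doubling and satisfy the $L^1$ Poincar\'e inequality, uniformly in $s$. We use two standard consequences \cite{HajlaszKoskela}, with absolute constants. The first is the weak type bound
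\[
\#\{x:\mathcal M\varphi(x)>u\}\le\frac Ku\sum_x\varphi(x).
\]
The second is that, for $\varphi(x)=\sum_{y\sim x}|\theta_x-\theta_y|$ and all $x,y\in N$,
\[
|\theta_x-\theta_y|\le K|x-y|_1\big(\mathcal M\varphi(x)+\mathcal M\varphi(y)\big).
\]

\begin{proof}[Proof of Theorem \ref{thm:soft}]
Let $\eta$ be the left side of the claimed inequality. Put $\varphi_1(x):=\sum_{e\ni x}(|P_e|-\overline P)_+$ and $A:=\{\mathcal M\varphi_1>\overline P\}$. Then $\Ex|A|\le Kn\eta/\overline P$. Since $\varphi\le4\overline P+\varphi_1$, the angles are $K\overline P$-Lipschitz on $N\setminus A$.

Define $\theta'_x:=\min_{y\notin A}(\theta_y+K\overline P|x-y|_1)$, with $\theta':=0$ if $A=N$. Then $\theta'=\theta$ off $A$. With $r':=p+L\theta'$, we obtain a dispatch for the line limits $\pm K\overline P$. It satisfies $|r'_j|\le|p_j|+K\overline P$, and $r'=r$ except on $A$ and its neighbors. Separating the cases $|p_j|\le\overline P$ and $|p_j|>\overline P$, we see that its cost $J'$ obeys
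\[
J'/n\le K\overline P\eta+K\,\Ex[p_j^2;|p_j|>\overline P].
\]
By Theorem \ref{thm:lower}, the left side is at least $e^{-K\overline P}$ for large $\overline P$. By A3, the last term is at most $Ke^{-\overline P^2/K}$. The claim follows.
\end{proof}

For the last proof we use the following result. Let the $p_j$ be independent standard Gaussians on an $R\times R$ block, $R\ge2$. Let $\partial A$ be the edge boundary of $A$ in $\mathbb Z^2$, and let $\mathcal S$ be the maximum of $|\sum_{j\in A}p_j|/|\partial A|$ over nonempty subsets $A$ of the block. Then, for an absolute constant $K_2$ and all $u>0$,
\begin{equation}\label{eq:DW}
\Pp\big(\mathcal S>K_2(\ln R)^{3/4}+u\big)\le2e^{-u^2/2}.
\end{equation}
For connected sets this is \cite[Proposition 2.2 and (11)]{DingWirth}. The maximum over all sets is the same, because the sum and the boundary size are both additive over components.

\begin{proof}[Proof of Theorem \ref{thm:flow}]
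Consider one $R\times R$ block, with mean load $\bar p$. Taking $A$ to be the whole block shows $|\bar p|\le4\mathcal S/R$.

Let $A$ be a subset with $|A|\le R^2/2$, and let $m$ be the number of lines that join $A$ to the rest of the block. At most $m$ rows and columns meet $A$ without being contained in it. At most $R/2$ rows and $R/2$ columns are contained in $A$. If one row is contained in $A$, then at least $R/2$ columns are partly filled, so $m\ge R/2$. The same holds with rows and columns exchanged. In all, at most $3m$ rows and columns meet $A$. Hence $|\partial A|\le7m$ and $|A|\le3Rm$, and
\[
\Big|\sum_{j\in A}(p_j-\bar p)\Big|\le19\,\mathcal S\,m .
\]
By taking complements, this holds for every subset of the block. By the max-flow min-cut theorem, if $\mathcal S\le F/38$ then $r_j=\bar p$ is feasible with flows inside the block of modulus at most $F/2$. These flows can be realized because all lines are controllable. If $\mathcal S>F/38$, use $r_j=p_j$ in the block.

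Let $R$ be the largest integer with $K_2(\ln R)^{3/4}\le F/76$. By \eqref{eq:DW} and the Cauchy--Schwarz inequality,
\[
\Ex r_j^2\le R^{-2}+Ke^{-F^2/K}\le e^{-F^{4/3}/K}
\]
for large $F$. Pack the grid with such blocks, and let the remaining $O(Rs)$ areas balance alone. Letting $s\to\infty$ completes the proof.
\end{proof}

\end{document}
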